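# A short proof of Gaussian approximation for neighbourhood sub-sampling of networks

Claude

*Autonomous unpublished manuscript*

**Large networks can be compared by sampling the neighbourhoods of randomly chosen nodes. Ali, Wegner, Gaunt, Deane and Reinert supported this practice with a three-term bound on the distance, for smooth test functions, between the resulting empirical measure and a Gaussian random measure. This note gives a short proof for fixed data on any graph with $n$ nodes, none of them isolated. It uses only the independence of the sampled nodes and Lindeberg's replacement argument. The statement itself needs care. If the normalisation of the test functions is read literally, as a sum of increments, the bound follows unchanged. For the larger and presumably intended class, built from functions of oscillation at most one, the bound is false with the factor $n^{-2}$ in its last term. For this class it is proved with $n^{-3/2}$, which is the best possible power, with the middle term removed and with smaller constants in the other two.**

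The Netdis statistic<sup>1</sup> compares two networks through subgraph counts in the neighbourhoods of their nodes. Visiting every node is expensive, and Ali *et al.*<sup>2</sup> found that a small random sample of neighbourhoods often performs almost as well. Their theoretical result, Proposition 1 of ref. 2, is an explicit Gaussian approximation for a bootstrap which draws seed nodes from a dependency graph and records the data in their neighbourhoods.

That result extends to irregular graphs the work of Holmes and Reinert<sup>3</sup>, which rests on Stein's method for empirical measures<sup>4</sup>; see Barbour *et al.*<sup>5</sup> for a survey of Stein's method in network analysis. Other network bootstraps<sup>6,7</sup> concern subgraph counts in exchangeable random graphs. Here the graph and the data are fixed, and only the sampling is random.

The bootstrap weights of different nodes are dependent, both because neighbourhoods overlap and because the number of seeds is fixed. The seeds, however, are independent, just as the draws are in Efron's bootstrap<sup>8</sup>. Summing over seeds instead of nodes therefore removes all dependence, and the summands can be exchanged for Gaussian ones, one at a time. This exchange is due to Lindeberg<sup>9</sup> (see also Trotter<sup>10</sup> and Chatterjee<sup>11</sup>) and is written out in full below. The contribution of this note is to show that it yields the bound of ref. 2, and to determine the form in which that bound is true.

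## Results

**A bound with two terms.** For $\kappa$ seeds drawn from $n$ non-isolated nodes, the approximation error is at most a bias term plus a fluctuation term (Proposition 1 in Methods). For smooth test functions built from functions of oscillation at most one, the bias term is at most half of the first term in ref. 2. The fluctuation term is controlled by the covariance sum in the last term of ref. 2, and never exceeds $n^{3/2}/(12\kappa^2)$.

**Relation to the earlier bound.** In the text of ref. 2 from which I worked, the last term carries the factor $n^{-2}$, and test functions are normalised by a sum of increments where a supremum would be expected. The literal statement follows from Proposition 1, but it covers only constant or nearly constant functions. With the supremum, the statement fails on a perfect matching (Proposition 3), so it cannot be proved without amendment.

The fault may well be typographical. Either of two small changes repairs it: replacing $n^{-2}$ by $n^{-3/2}$, or moving an absolute value inside a double sum. Proposition 1 implies both repaired statements, with no further assumption on the graph, the data or $\kappa$ (Corollary 2).

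## Discussion

The proof of Proposition 1 consists of the mean and covariance of a single draw, followed by one Taylor expansion. It needs no Stein equation, no coupling of the weights and no moments of the multinomial distribution. Triple intersections of neighbourhoods do not arise. The original proof is in the supplement to ref. 2, which I have not seen, so the comparison is with the Stein approach of ref. 3 on which that paper builds. I know of no later proof.

The bound also shows that, for smooth test functions and $\kappa$ of order $n$, overlap between neighbourhoods is no obstacle to Gaussian approximation. Only the bias has to be controlled. As in ref. 2, the conclusion is conditional on the data and concerns the empirical measure. It is not an error bound for Netdis itself.

## Methods

**The sampling scheme.** Fix an undirected graph on $\{1,\dots,n\}$ and observations $x_1,\dots,x_n\in\mathbb R$. Let $S_i$ be the set of neighbours of $i$, and let $\gamma_i=|S_i|$. The scheme is defined only when all $\gamma_i\ge1$, which is assumed throughout. Draw $\kappa\ge1$ seeds independently and uniformly from the nodes, and let $k_v$ count the draws of $v$. The weights and the signed measure under study are

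$$w_j=\frac n\kappa\sum_{v\in S_j}\frac{k_v}{\gamma_v},\qquad \xi_n=\frac1{\sqrt n}\sum_{j=1}^n(w_j-1)\,\delta_{x_j}.$$

The approximating Gaussian measure of ref. 2 is $G=n^{-1/2}\sum_j g_j\delta_{x_j}$, where $(g_j)$ is a centred Gaussian vector with the same covariance matrix as $(w_j)$. Put $A(S)=\sum_{v\in S}\gamma_v^{-1}$ and $B(S)=\sum_{v\in S}\gamma_v^{-2}$, and define

$$I=\sum_{i=1}^n|A(S_i)-1|,\qquad D=\sum_{i,j=1}^n\bigl|nB(S_i\cap S_j)-A(S_i)A(S_j)\bigr|.$$

**Test functions and the main bound.** Write $\langle\mu,\phi\rangle=\int\phi\,d\mu$, and let $\|\cdot\|$ be the supremum norm. Consider

$$H(\mu)=f(\langle\mu,\phi_1\rangle,\dots,\langle\mu,\phi_m\rangle),\qquad \sum_a\|f_{(a)}\|\le1,\qquad\sum_{a,b,c}\|f_{(a,b,c)}\|\le1. \tag{1}$$

Here the $\phi_a$ are real functions, and $f:\mathbb R^m\to\mathbb R$ has bounded continuous partial derivatives of orders one to three, indicated by bracketed subscripts. Let

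$$d=\max_{a,i,j}|\phi_a(x_i)-\phi_a(x_j)|.$$

**Proposition 1.** *For every graph without isolated nodes, all data, all $\kappa\ge1$ and all $H$ of the form (1),*

$$|EH(\xi_n)-EH(G)|\le\frac{d\,I}{2\sqrt n}+\frac{d^3\min(D,n^2)}{12\sqrt n\,\kappa^2}. \tag{2}$$

The first term accounts for the mean of $\xi_n$ and vanishes on regular graphs. Neither term depends on $m$. All proofs are given in the Supplementary information below.

**Recovering the earlier bound.** Ali *et al.* use a subclass of (1). They take $f$ and the $\phi_a$ in $C_b^\infty$, and they also bound by 1 the norms of the $\phi_a$, the summed norms of their first derivatives, and the summed norms of the second derivatives of $f$. Finally, they require $\Delta\phi_a\le1$. Call such $H$ *admissible*.

Their text defines $\Delta\phi=\sum_{x,y}|\phi(x)-\phi(y)|$. I call this the *sum reading*, whether the sum is over all real pairs or over the $n^2$ pairs $(x_i,x_j)$. The *oscillation reading* is $\Delta\phi=\sup_{x,y}|\phi(x)-\phi(y)|$. With

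$$\tau_{ijk}=\sum_{v\in S_i\cap S_j\cap S_k}\frac1{\gamma_v^3}-\frac1nA(S_i)B(S_j\cap S_k),$$

their bound is the case $\alpha=2$ of

$$|EH(\xi_n)-EH(G)|\le\frac I{\sqrt n}+\frac{\sqrt n}{\kappa^2}\sum_{i=1}^n\Bigl|\sum_{j=k=1}^n\tau_{ijk}\Bigr|+\frac{D}{n^\alpha\kappa^2}\sum_{k=1}^nA(S_k). \tag{3}$$

The statements below hold whether the inner sum in (3) runs over all pairs $(j,k)$ or only over the diagonal.

**Corollary 2.** *Let $H$ be admissible. Under the sum reading, (3) holds with $\alpha=2$. Under the oscillation reading:*

*(i) Inequality (3) holds with $\alpha=3/2$, even after its first term is divided by 2, its second is deleted and its third is divided by 12.*

*(ii) If the second term is replaced by $\sqrt n\,\kappa^{-2}\sum_{i,j,k=1}^n|\tau_{ijk}|$, then (3) holds with $\alpha=2$, and indeed without its third term.*

*(iii) If $I\ge n^2/(6\kappa^2)$, then (3) holds unaltered with $\alpha=2$.*

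For example, when $\kappa=n$, part (iii) gives the unaltered bound on every graph with $I\ge1/6$. The next result shows that some such condition is needed, and that the exponent in (i) is optimal.

**Proposition 3.** *Under the oscillation reading, for every $\alpha>3/2$ there are a graph, data and an admissible $H$ for which (3) fails, with $\kappa=n$.*

## Supplementary information

**Proof of Proposition 1.** *Summing over seeds.* For one uniform seed $V$, let $p_j=\mathbf 1(j\in S_V)/\gamma_V$. Then $p=(p_j)$ is a probability vector, and $(w_j)$ is $n/\kappa$ times a sum of $\kappa$ independent copies of $p$. Since $j\in S_V$ exactly when $V\in S_j$,

$$Ep_j=\frac{A(S_j)}n,\qquad \operatorname{Cov}(p_i,p_j)=\frac{nB(S_i\cap S_j)-A(S_i)A(S_j)}{n^2}. \tag{4}$$

As $\sum_jw_j=n$ is constant, both $\xi_n$ and $G$ have total mass zero almost surely. We may therefore subtract a constant from each $\phi_a$ and assume that $|\phi_a(x_j)|\le d/2$ for all $a$ and $j$. With $\phi=(\phi_1,\dots,\phi_m)$, set

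$$t=\frac{\sqrt n}\kappa,\qquad Y=\sum_j(p_j-Ep_j)\,\phi(x_j),\qquad\beta=\frac1{\sqrt n}\sum_j(A(S_j)-1)\,\phi(x_j).$$

Let $Z$ be a centred Gaussian vector with the covariance of $Y$. Taking mutually independent copies $Y^r$ and $Z^r$ of these vectors, we have, in distribution,

$$\langle\xi_n,\phi\rangle=\beta+t\sum_{r=1}^\kappa Y^r,\qquad\langle G,\phi\rangle=t\sum_{r=1}^\kappa Z^r.$$

The second identity holds because both sides are centred Gaussian with the covariance of $\langle\xi_n,\phi\rangle$. Each coordinate of $\beta$ has modulus at most $dI/(2\sqrt n)$. By (1), deleting $\beta$ changes the value of $f$ by at most this amount, which is the first term of (2).

*Moments of one draw.* The average $\sum_jp_j\phi_a(x_j)$ lies in $[-d/2,d/2]$, so $|Y_a|\le d$ and $\sigma_a^2:=\operatorname{Var}Y_a\le d^2/4$. By (4), also $\sigma_a^2\le d^2D/(4n^2)$. Hence both $E|Y_a|^3$ and $E|Z_a|^3=\sqrt{8/\pi}\,\sigma_a^3$ are at most

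$$d\sigma_a^2\le L:=\frac{d^3\min(D,n^2)}{4n^2}.$$

Hölder's inequality then gives $E|Y_aY_bY_c|\le L$ and $E|Z_aZ_bZ_c|\le L$ for all $a,b,c$.

*Replacing the draws.* Put $U^r=t\sum_{s<r}Y^s+t\sum_{s>r}Z^s$, so that

$$f\Bigl(t\sum_rY^r\Bigr)-f\Bigl(t\sum_rZ^r\Bigr)=\sum_{r=1}^\kappa\bigl\{f(U^r+tY^r)-f(U^r+tZ^r)\bigr\}.$$

Expand both terms in braces to second order about $U^r$. The two Taylor polynomials have equal expectations, because $Y^r$ and $Z^r$ are independent of $U^r$ and have the same mean and covariance. For an increment $ty$, the remainder has modulus at most

$$\frac{t^3}6\sum_{a,b,c}\|f_{(a,b,c)}\|\,|y_ay_by_c|.$$

Each of the $2\kappa$ remainders thus has expected modulus at most $t^3L/6$. Their total is at most $\kappa t^3L/3$, which is the second term of (2). ∎

**Proof of Corollary 2.** Summing the first identity in (4) gives $\sum_kA(S_k)=n$. The third term of (3) is therefore $Dn^{1-\alpha}/\kappa^2$.

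Under the oscillation reading $d\le1$, and (i) is immediate from (2). For (ii), each node $v$ belongs to exactly $\gamma_v$ of the sets $S_k$, so

$$\sum_{k=1}^n\tau_{ijk}=B(S_i\cap S_j)-\frac1nA(S_i)A(S_j).$$

Hence $\sum_{i,j,k}|\tau_{ijk}|\ge D/n$, and the modified second term dominates the second term of (2). In (iii), the second term of (2) is at most $n^{3/2}/(12\kappa^2)\le I/(2\sqrt n)$, so the first term of (3) suffices on its own.

Under the sum reading, sum the inequality

$$|\phi_a(x_i)-\phi_a(x_j)|\le|\phi_a(x_i)-\phi_a(y)|+|\phi_a(x_j)-\phi_a(y)|\qquad(x_i\ne x_j)$$

over $y=x_1,\dots,x_n$, or over any $n$ distinct reals if $\Delta$ is a sum over all real pairs. This gives $d\le1/n$. The right side of (2) is then at most $I/\sqrt n+D/(n\kappa^2)$, which proves (3) with $\alpha=2$. ∎

**Proof of Proposition 3.** The example exploits the familiar skewness term of the Edgeworth expansion. Let $n$ be a multiple of 8, let $\kappa=n$, and let the graph be a perfect matching. Give both nodes the value $\pi/2$ in one quarter of the pairs, and the value $0$ in the others. These data are a possible outcome for independent pairs of identical variables, whose dependency graph is the matching. Take $m=1$, $f=\sin$ and $\phi=\frac12\sin$. Then $H$ is admissible under the oscillation reading.

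Here $A(S_i)=1$ and $B(S_i\cap S_j)=\mathbf 1(i=j)$, so $I=0$ and $D=2n(n-1)$. Moreover, $\tau_{ijk}=\mathbf 1(i=j=k)-\mathbf 1(j=k)/n$, so the second term of (3) vanishes for either range of summation. The right side of (3) equals $2(n-1)/n^\alpha$, which is $o(n^{-1/2})$.

By symmetry, $EH(G)=0$. On the other hand, $\langle\xi_n,\phi\rangle$ is $n^{-1/2}$ times a sum of $n$ independent copies of a variable $Y$ which equals $3/8$ with probability $1/4$ and $-1/8$ otherwise. Since $EY=0$, $EY^2=3/64$ and $EY^3=3/256$,

$$Ee^{\mathrm i\langle\xi_n,\phi\rangle}=\Bigl(1-\frac3{128\,n}-\frac{\mathrm i}{512\,n^{3/2}}+O(n^{-2})\Bigr)^n=e^{-3/128}\Bigl(1-\frac{\mathrm i}{512\sqrt n}+O(n^{-1})\Bigr).$$

Taking imaginary parts gives

$$|EH(\xi_n)-EH(G)|=\frac{e^{-3/128}}{512\sqrt n}+O(n^{-1}),$$

so (3) fails for all sufficiently large $n$ divisible by 8. ∎
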